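# A Square-Root Law for the Directional Bias of Quantile SGD on Streams with Independent Scores

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile stochastic gradient descent (SGD) is biased on dependent data. Li, Lei and Wu (2026) showed that this bias depends on the direction of time, although score autocovariances do not. In their setting it is of smaller order than the standard error. We determine how large it can be when the score sequence is exactly i.i.d. at every fixed threshold. On such streams every sample quantile and every fixed-candidate score test has its i.i.d. distribution. For memory $r$ and stepsizes $\eta_t\asymp t^{-\gamma}$, the worst-case bias of averaged SGD nevertheless has exact order $\min\{\eta_n\sqrt r,\sqrt{\eta_n}\}$. The extremal streams have opposite biases forward and backward, and no fixed threshold delay lowers the order. Averaged SGD keeps its first-order linear representation uniformly if and only if $r=o(n^{2\gamma-1})$. We also construct one mixing stream with independent scores on which it fails to be root-$n$ consistent for every $\gamma\in(1/2,1)$.

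## 1 Introduction

Quantile SGD moves a threshold up or down according to the side on which each observation falls. Under serial dependence, the observations that moved the threshold also carry information about the next one. Li, Lei and Wu (2026) computed the resulting bias for streams of fixed memory $r$ with smooth conditional densities. For a uniform marginal and quantile level $\tau$, it is asymptotic to the average stepsize times

$$
B_\tau=\sum_{k=1}^{r-1}\{\partial_2J_k(\tau,\tau)-\tau\},\qquad J_k(x,y)=\mathbb P(X_0\le x,\ X_k\le y).\tag{1}
$$

They gave a stream whose reversal has the same score autocovariances and a different bias. They also proved that averaged SGD agrees to first order with the sample quantile, which is the center of their score-inversion interval.

These results leave open how much bias can escape the scores. Autocovariances are only part of the law of a score sequence, and the target is only one of the candidates that score inversion tests. We therefore impose the strongest restriction of this kind: for every $x$, the indicators $\mathbf 1(X_t\le x)$ are i.i.d. Formula (1) gives the bound $|B_\tau|\le r-1$. We show that the worst case under this restriction has order $\sqrt r$, and that the bias can exceed the standard error by a power of $n$.

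**Contributions.**

- *Exact worst-case order.* Matching upper and lower bounds hold jointly in the sample size and the memory, without logarithmic factors (Theorem 1).
- *Limit of first-order equivalence.* The linear representation of averaged SGD holds uniformly exactly when $r=o(n^{2\gamma-1})$ (Corollary 2).
- *One stream for all schedules.* On a single $\beta$-mixing stream, the error of averaged SGD is $n^{-\gamma/2+o(1)}$ along a subsequence, with a sign set by the direction of time (Theorem 3).
- *A bound from covariances.* Score autocovariances bound the directional contrast once it is averaged over quantile levels (Proposition 4).

## 2 Related work

**Bias under dependence.** The closest work is Li, Lei and Wu (2026), whose recursion, delay and device of freezing an earlier threshold we use. Their limits keep $r$ fixed. For linear stochastic approximation with Markov noise, Huo, Chen and Xie (2023) obtain a bias proportional to the stepsize. Zhang and Xie (2026) obtain a square-root bias when the mean update is not differentiable. Here the mean update is linear, and the square root comes from dependence alone. Seo (2026) gives uncorrelated Markov noise whose mixed third moment affects the Gaussian approximation of SGD. In our examples all mixed moments at any one threshold have their i.i.d. values.

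**Streams with independent scores.** Dependent streams of this kind are known. For pairs, they correspond to copulas with a prescribed diagonal (Fredricks and Nelsen, 1997). The TASEP speed process of Amir, Angel and Valkó (2011) is a stationary example with ties and infinite memory. We know of no analysis of recursive estimation on this class.

**Tools.** Our construction adds a divergence-free probability current to a Markov chain, an idea from nonreversible Monte Carlo (Hwang, Hwang-Ma and Sheu, 1993; Bierkens, 2016). It produces three samples that exceed one another cyclically, as in the paradox of Steinhaus and Trybuła (1959). Proposition 4 compares inversions with rank displacements in the manner of Diaconis and Graham (1977).

## 3 Setting and assumptions

Throughout, each $X_t$ is uniform on $[0,1]$. The $\tau$-quantile is then $\tau$, and marginal curvature contributes no bias. Put $H_t(x)=\mathbf 1(X_t\le x)-x$ and $\psi_t=H_t(\tau)$.

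Fix a compact interval $I\subset(0,1)$ with $\tau$ in its interior, and a delay $d\ge1$. The recursion is

$$
q_t=\Pi_I\big[q_{t-1}-\eta_t\{\mathbf 1(X_t\le q_{t-d})-\tau\}\big],\qquad \eta_t=c_0(t+t_0)^{-\gamma}.\tag{2}
$$

Here $\Pi_I$ is projection, $c_0>0$, $t_0\ge0$, $1/2<\gamma<1$, and $q_s=q_0\in I$ is deterministic for $s\le0$. Ordinary quantile SGD has $d=1$. Write $e_t=q_t-\tau$ and $\bar q_n=n^{-1}\sum_{t=1}^nq_t$. Arrows $\to$ and $\leftarrow$ mark runs on $(X_t)$ and on $(X_{-t})$. Positive constants $c,C$ depend only on $I,\tau,c_0,t_0,\gamma,d$.

**Assumption 1 (Independent scores).** For every $x\in[0,1]$, the variables $\mathbf 1(X_t\le x)$, $t\in\mathbb Z$, are independent.

**Assumption 2 (Memory $r$).** $X_t=G(\varepsilon_{t-r+1},\dots,\varepsilon_t)$ for i.i.d. innovations $\varepsilon_t$.

Let $\mathcal S_r$ be the class of streams satisfying both assumptions, and $\mathcal S_\infty$ the class of stationary streams satisfying Assumption 1.

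Under Assumption 1, any test based on the scores at one fixed candidate has exactly its i.i.d. size and power. Each order statistic has its i.i.d. law, because $X_{(k)}\le x$ exactly when at least $k$ indicators equal one. With equal weights and lag window zero, the interval of Li, Lei and Wu has two order statistics of deterministic ranks as endpoints. Its coverage and expected length are therefore exactly those for i.i.d. data.

## 4 Worst-case directional bias

**Theorem 1 (Square-root law).** *For $1\le r\le\infty$, put $b_{n,r}=\min\{\eta_n\sqrt r,\sqrt{\eta_n}\}$.*

*(a) Every stream in $\mathcal S_r$ satisfies $|\mathbb E\bar q_n-\tau|\le Cb_{n,r}$ for all $n$.*

*(b) Whenever $n,r\ge C$, some finite-memory stream in $\mathcal S_r$ satisfies*

$$
\mathbb E\bar q_n^{\to}-\tau\ge cb_{n,r},\qquad \mathbb E\bar q_n^{\leftarrow}-\tau\le-cb_{n,r}.
$$

A delay $d\ge r$ removes the interaction bias (Li, Lei and Wu, 2026, Theorem 3). Part (b) shows that a delay fixed without regard to the memory leaves the worst-case order unchanged.

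**Mechanism.** Take three consecutive segments of $m$ observations, and let $N_i(y)$ count those in segment $i$ that are at most $y$. As the level $y$ rises, $N(y)$ follows a lattice path. Assumption 1 fixes the distribution of this path at each level, but it allows the path to rotate around the diagonal.

A rotation of the right speed changes the local density in one segment by a constant fraction, according to the score sums of the other two. Those sums have meanwhile moved the threshold by about $\eta_t\sqrt m$. The product of the two effects has a nonzero mean, and reversal changes its sign (Appendices C and D).

A larger bias would require observations near the threshold to accompany unusually large score sums. That would alter the fifth moment of the score sum at a neighboring level, which Assumption 1 forbids (Appendix B).

**Corollary 2 (Sharp memory threshold).** *For any sequence $r_n$,*

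$$
\sup_{\mathcal S_{r_n}}\ \sqrt n\,\mathbb E\Big|\bar q_n-\tau+\frac1n\sum_{t=1}^n\psi_t\Big|\longrightarrow0
\quad\Longleftrightarrow\quad r_n=o(n^{2\gamma-1}).
$$

Li, Lei and Wu use $\gamma=.75$ in their bias experiments and $\gamma=.505$ for an online interval. The corresponding thresholds are $n^{1/2}$ and $n^{.01}$.

### 4.1 One stream for all schedules

The stream in Theorem 1(b) may depend on $n$. Combining many segment lengths removes this dependence.

**Theorem 3 (Failure of root-$n$ consistency).** *For each $I$ there is a $\beta$-mixing stream in $\mathcal S_\infty$ with the following property. For every $\tau$ in the interior of $I$, and every schedule and delay in (2), there is a sequence of sample sizes along which*

$$
\mathbb P\big\{\bar q_n^{\to}-\tau\ge n^{-\gamma/2}(\log n)^{-C}\big\}\to1,\qquad
\mathbb P\big\{\bar q_n^{\leftarrow}-\tau\le-n^{-\gamma/2}(\log n)^{-C}\big\}\to1.
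$$

The exponent is optimal, since Lemma 5 gives $\|\bar q_n-\tau\|_2\le Cn^{-\gamma/2}$ throughout $\mathcal S_\infty$. The sample quantile of this stream has its i.i.d. law. Thus the first-order equivalence in Proposition 10 of Li, Lei and Wu fails if finite memory is replaced by $\beta$-mixing together with independent scores.

## 5 What score autocovariances can bound

Suppose the $J_k$ are continuously differentiable. Integrating the forward-minus-backward coefficient in (1) over $\tau\in(0,1)$ gives

$$
\mathcal B=\sum_{k=1}^{r-1}\mathbb E\operatorname{sign}(X_k-X_0).
$$

We take this as the definition of $\mathcal B$ in general. The score autocovariances at all levels determine

$$
s_\ell=\int_0^1\operatorname{Var}\Big\{\sum_{t=1}^\ell H_t(x)\Big\}^{1/2}dx.
$$

**Proposition 4 (Level-averaged contrast).** *Under Assumption 2, if there are almost surely no ties, then*

$$
|\mathcal B|\le C\sum_{j\ge0:\ 2^j\le2r}(s_{2^j}+1).
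$$

*In particular, $|\mathcal B|\le C\sqrt r$ when the scores are uncorrelated at every level. For $r\ge C$, some stream in $\mathcal S_r$ without ties has $\mathcal B\ge c\sqrt r$.*

After averaging over levels, uncorrelated scores and independent scores therefore have the same worst-case order.

## 6 Discussion

Even the full law of the scores at each fixed threshold does not determine the convergence rate of averaged quantile SGD. It does determine the law of the sample quantile and the calibration of score inversion. Requiring independence jointly at every two thresholds would force $J_k(x,y)=xy$ and make (1) vanish, so a diagnostic for directional bias has to compare scores across thresholds.

The finite-memory examples satisfy the memory and marginal assumptions under which Li, Lei and Wu prove first-order equivalence. We do not claim their additional smoothness of conditional densities, and we compute the bias directly. The best constants in Theorem 1 remain open, as does a version of Theorem 3 for all large sample sizes.

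## References

- Amir, G., Angel, O. and Valkó, B. (2011). The TASEP speed process. *Annals of Probability* 39.
- Bierkens, J. (2016). Non-reversible Metropolis–Hastings. *Statistics and Computing* 26.
- Diaconis, P. and Graham, R. L. (1977). Spearman's footrule as a measure of disarray. *Journal of the Royal Statistical Society B* 39.
- Fredricks, G. A. and Nelsen, R. B. (1997). Copulas constructed from diagonal sections. In *Distributions with Given Marginals and Moment Problems*. Kluwer.
- Huo, D., Chen, Y. and Xie, Q. (2023). Bias and extrapolation in Markovian linear stochastic approximation with constant stepsizes. *ACM SIGMETRICS*.
- Hwang, C.-R., Hwang-Ma, S.-Y. and Sheu, S.-J. (1993). Accelerating Gaussian diffusions. *Annals of Applied Probability* 3.
- Li, X., Lei, Q. and Wu, W. B. (2026). Directional bias in quantile SGD and score-inversion inference under dependence. arXiv:2611.28367.
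- Seo, J. (2026). Sharp stationary Gaussian approximation for constant-stepsize SGD. arXiv:2609.39144.
- Steinhaus, H. and Trybuła, S. (1959). On a paradox in applied probabilities. *Bulletin de l'Académie Polonaise des Sciences* 7.
- Zhang, Y. and Xie, Q. (2026). Steady-state convergence of stochastic approximation. arXiv:2609.14922.

## Roadmap

Appendix A gives estimates used throughout. Appendix B proves Theorem 1(a) and Corollary 2. Appendix C builds the dependent blocks and computes their effect on SGD. Appendix D proves Theorem 1(b) and Theorem 3, and Appendix E proves Proposition 4.

## A Tail bounds and the linear representation

**Lemma 5 (Tails of the iterate).** *Under Assumption 1, without stationarity, $\mathbb P(|e_t|>x)\le C\exp(-cx^2/\eta_t)$ for all $t\ge1$ and $x>0$.*

*Proof.* We treat the upper tail; the lower tail is symmetric. We may assume that $t$ is large and $x\ge\sqrt{\eta_t}$. Put $\eta=\eta_{\lfloor t/2\rfloor}$ and $k=d+\lceil6/\eta_t\rceil$. We claim that, for $t/2+k\le s\le t$,

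$$
\mathbb P(e_{s-k}\le2x,\ e_s>x)\le\exp\{-x^2/(2\eta)\}.\tag{3}
$$

The event is empty unless $\tau+x<1$. Let $y=\tau+x/2$ and $\xi_u=\mathbf 1(X_u\le y)-\tau$. These variables are i.i.d. with mean $x/2$.

On the event in (3), let $s'$ be the last index in $[s-k,s]$ with $q_{s'}<y$, or $s'=s-k$ if there is none. For $s'+d<u\le s$ we have $q_{u-d}\ge y$ and $q_u\ge y$, so $q_u\le q_{u-1}-\eta_u\xi_u$. The first $d$ steps after $s'$ move the iterate by at most $d\eta\le x/4$.

If $q_{s'}<y$, it follows that $-\sum_{u=s'+d+1}^s\eta_u\xi_u\ge x/4$. Otherwise this quantity is at least $-5x/4$, and its stepsizes sum to at least $6$. In both cases

$$
\sum_{u=s'+d+1}^s\eta_u(x/4-\xi_u)\ge x/4.
$$

With $\lambda=2x/\eta$, Hoeffding's lemma gives $\mathbb E\exp\{\lambda\eta_u(x/4-\xi_u)\}\le1$. The maximal inequality for nonnegative supermartingales, applied backward from $s$, proves (3).

Apply (3) to the pairs $(t-ik,2^ix)$, $i=0,1,\dots$, until $2^{i+1}x\ge1$. This uses $O(t^\gamma\log t)\le t/2$ steps. Summing the bounds proves the lemma. ∎

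In particular, $\|e_t\|_4\le C\sqrt{\eta_t}$. Let $P_t$ be the correction made by projection at step $t$. Then $|P_t|\le\eta_t$ and $\mathbb P(P_t\ne0)\le Ce^{-c/\eta_t}$. Define

$$
Y_t=\mathbf 1(X_t\le q_{t-d})-q_{t-1}-P_t/\eta_t,\qquad K_{nt}=\eta_t\sum_{k=t}^n\prod_{j=t+1}^k(1-\eta_j).
$$

Lemma 12 of Li, Lei and Wu (2026), with slope one, states that $|K_{nt}|\le C$ and that $K_{nt}\to1$ uniformly on $\delta n\le t\le(1-\delta)n$ for each $\delta\in(0,1/2)$. Also $K_{nt}\ge0$ when $\eta_t\le1$.

Since $e_t=(1-\eta_t)e_{t-1}-\eta_tY_t$, unrolling from any $T\le n$ gives

$$
n(\bar q_n-\tau)=\mathcal E_T-\sum_{t=T+1}^nK_{nt}Y_t,\qquad \mathbb E|\mathcal E_T|\le CT\sqrt{\eta_T},\tag{4}
$$

where $\mathcal E_T=\sum_{1\le t<T}e_t+e_TK_{nT}/\eta_T$.

## B Upper bounds

### B.1 Score sums near an observation

Fix $0\le x_-\le x_+\le1$ and put $\Delta=x_+-x_-$. For a finite set $A$ of times, let

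$$
Z_A^\pm=\sum_{u\in A}H_u(x_\pm),\qquad D_A=\#\{u\in A:x_-<X_u\le x_+\}.
$$

Let $M_J$ be the maximum of $|Z_A^\pm|$ over both signs and all intervals $A\subseteq J$.

**Lemma 6 (Weighted maximal inequality).** *For every stream in $\mathcal S_\infty$ and every integer $L\ge1$,*

$$
\mathbb ED_A^2\le C(|A|^{3/2}\Delta+|A|^2\Delta^2),\qquad
\mathbb E\big[\mathbf 1(x_-<X_t\le x_+)M_{[t-L,t]}^4\big]\le C\Delta L^2.
$$

*Proof.* Let $\ell=|A|$ and $Q(a,b)=a^4+a^3b+a^2b^2+ab^3+b^4$. The identity $2Q=a^4+b^4+(a+b)^2(a^2+b^2)$ gives

$$
\tfrac12(a^4+b^4)\le Q(a,b)\le\tfrac52(a^4+b^4).
$$

Since $a^5-b^5=(a-b)Q(a,b)$ and $Z_A^+-Z_A^-=D_A-\ell\Delta$,

$$
\mathbb E[D_AQ(Z_A^+,Z_A^-)]=\ell\Delta\,\mathbb EQ(Z_A^+,Z_A^-)+\mathbb E(Z_A^+)^5-\mathbb E(Z_A^-)^5.
$$

Each $Z_A^\pm$ is a centered binomial variable, so its fourth moment is at most $C\ell^2$. The fifth central moment at level $x$ is $\ell x(1-x)(1-2x)\{1+(10\ell-12)x(1-x)\}$, which is $C\ell^2$-Lipschitz in $x$. Hence

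$$
\mathbb E[D_A(Z_A^\pm)^4]\le C\ell^3\Delta.\tag{5}
$$

The measure $D_A\,d\mathbb P$ has mass $\ell\Delta$, so Hölder's inequality gives $\mathbb E[D_A|Z_A^\pm|]\le C\ell^{3/2}\Delta$. The first claim follows from $D_A\le|Z_A^+|+|Z_A^-|+\ell\Delta$.

For the second claim, take an interval $J$ whose length is a power of two in $[2L,4L)$. Let $A,A'$ be distinct dyadic subintervals of length $\ell$. We have $Z_A^\pm=Z_{A\cup A'}^\pm-Z_{A'}^\pm$ and $D_{A'}\le D_{A\cup A'}$. Thus (5) gives $\mathbb E[D_{A'}(Z_A^\pm)^4]\le C\ell^3\Delta$, which also holds when $A=A'$. Summing over $A$ and $A'$ yields

$$
\mathbb E\Big[D_J\max_{A\text{ dyadic},\,|A|=\ell}(Z_A^\pm)^4\Big]\le CL^2\ell\Delta.
$$

Every subinterval of $J$ is a disjoint union of at most two dyadic intervals of each length. Minkowski's inequality under $D_J\,d\mathbb P$ therefore gives $\mathbb E[D_JM_J^4]\le CL^3\Delta$. At least $L$ indices $t$ have $[t-L,t]\subseteq J$, and stationarity completes the proof. ∎

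### B.2 Threshold crossings

**Lemma 7 (Crossing probability).** *There is $\theta>0$ such that, for a stream in $\mathcal S_r$ with $r\ge d$ and $r\eta_t\le\theta$,*

$$
\mathbb E|\mathbf 1(X_t\le q_{t-d})-\mathbf 1(X_t\le q_{t-r})|+\mathbb E|q_{t-1}-q_{t-r}|\le C\eta_t\sqrt r.
$$

*Proof.* Put $\eta=\eta_{\lfloor t/2\rfloor}$ and $v=\eta\sqrt r$. For small $\theta$, the index $t$ is large and $r\eta\le1/16$. We discard the event that projection acts during $[t/2,t]$, which has probability $O(v)$. Let $E$ be the event that the two indicators differ.

Set $\rho_0=v$ and, for $j\ge1$,

$$
\rho_j=\max\big(v,\ \operatorname{diam}\{q_s:t-jr\le s<t\}\big).
$$

Let $j$ be the first index with $\rho_{j+1}\le2\rho_j$. Since $2^jv\le\rho_j\le1$, we have $j=O(\log t)$ and $(j+1)r\le t/2$.

If $j=0$, then $E$ implies $|X_t-q_{t-r}|\le2v$. These two variables are independent, so this has probability at most $4v$.

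Suppose $j\ge1$. Then $\rho_j>2\rho_{j-1}$, and $w<\rho_j\le2w$ for some $w=2^kv$ with $k\ge j$. The earliest $r$ steps account for more than half of $\rho_j$. Hence there are $t-jr\le s<s'<t$ with $s'-s\le r$ and $|q_{s'}-q_s|\ge w/2$.

Let $x=q_{t-(j+1)r}$, and let $x_\pm$ be $x\pm4w$ clipped to $[0,1]$. All iterates from time $t-(j+1)r$ to $t-1$ lie in $[x_-,x_+]$, and on $E$ we have $x_-<X_t\le x_+$. Bracket the scores in $(s,s']$ by those at $x_\pm$ and use Abel summation for the decreasing stepsizes. This gives

$$
w/2\le\eta M_{[t-jr,t]}+r\eta(|x-\tau|+4w),
$$

and therefore $w/4\le\eta M_{[t-jr,t]}+r\eta|x-\tau|$.

For fixed $j$ and $k$, the variable $x$ is independent of $X_{t-jr},\dots,X_t$. Condition on $x$, and apply Markov's inequality with Lemmas 6 and 5. The part of $E$ with this pair $(j,k)$ has probability at most

$$
Cw^{-3}\eta^4\{(jr)^2+r^4\mathbb E|x-\tau|^4\}\le Cj^2\,8^{-k}v.
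$$

Summing over $k\ge j\ge1$ gives $\mathbb P(E)\le Cv$.

After decreasing $\theta$, this bound applies at every time $u\in(t-r,t)$. Independence of $X_u$ and $q_{u-r}$ then gives

$$
\mathbb E|\mathbf 1(X_u\le q_{u-d})-\mathbf 1(X_u\le\tau)|\le Cv+\mathbb E|e_{u-r}|\le C\sqrt\eta.
$$

Replacing each score by $\psi_u$, we obtain $\mathbb E|q_{t-1}-q_{t-r}|\le C(\eta\sqrt r+r\eta^{3/2})\le Cv$. ∎

### B.3 Proofs of Theorem 1(a) and Corollary 2

*Proof of Theorem 1(a).* Lemma 5 gives the bound $C\sqrt{\eta_n}$. For the other bound we may assume $d\le r<\infty$, since the classes increase with $r$.

Let $T=\lceil C_1r^{1/\gamma}\rceil$, with $C_1$ so large that Lemma 7 applies for $t>T$ with any memory in $[r,2r]$. If $T>n$, then $\sqrt{\eta_n}\le C\eta_n\sqrt r$ and we are done. Otherwise $\eta_T\asymp1/r$, so $\mathbb E|\mathcal E_T|\le Cn\eta_n\sqrt r$.

Split $(T,n]$ into consecutive blocks of length $r$, the last possibly shorter. For $t$ in the block with first index $t'$, put $x_t=q_{t'-r}$ and write

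$$
Y_t=\psi_t+\{H_t(x_t)-\psi_t\}+\zeta_t,
$$

$$
\zeta_t=\mathbf 1(X_t\le q_{t-d})-\mathbf 1(X_t\le x_t)+x_t-q_{t-1}-P_t/\eta_t.
$$

The first two terms are centered, because $x_t$ is independent of its block. Lemma 7 gives $\mathbb E|\zeta_t|\le C\eta_t\sqrt r$. Substitution in (4) completes the proof. ∎

*Proof of Corollary 2.* Suppose $r=r_n=o(n^{2\gamma-1})$, so that $r\eta_n\to0$ and $T=o(n)$. Keep the preceding decomposition.

The sum of $K_{nt}\{H_t(x_t)-\psi_t\}$ over a block has conditional mean zero given the observations up to $t'-r$. Sums over nonadjacent blocks are therefore orthogonal. Apply the first bound of Lemma 6 conditionally, with $\Delta=|e_{t'-r}|$. Each block sum has second moment at most

$$
C(r^{3/2}\sqrt{\eta_{t'}}+r^2\eta_{t'})\le Cr^{3/2}\sqrt{\eta_{t'}}.
$$

Consequently

$$
\mathbb E\Big|n(\bar q_n-\tau)+\sum_{t=1}^n\psi_t\Big|\le Cn\eta_n\sqrt r+C\sqrt n\,(r\eta_n)^{1/4}+\Big\{T+\sum_{t=1}^n(K_{nt}-1)^2\Big\}^{1/2}=o(\sqrt n).
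$$

Conversely, suppose $r_n/n^{2\gamma-1}$ is bounded away from zero along a subsequence. By Theorem 1(b), so is $\sqrt n\sup_{\mathcal S_{r_n}}|\mathbb E\bar q_n-\tau|$. Since $\mathbb E\psi_t=0$, the convergence fails. ∎

## C Dependent blocks with independent scores

### C.1 Construction

Fix a smooth compactly supported $\varphi:\mathbb R^3\to[0,1]$ equal to one on $[-1,1]^3$. Let $p_y$ be the mass function of three independent $\operatorname{Bin}(m,y)$ counts $N=(N_1,N_2,N_3)$, and put $z_i=(N_i-my)/\sqrt m$. Chebyshev's inequality gives

$$
\alpha_y:=\sum_Np_y(N)\varphi(z)\in[1/4,1].
$$

Read indices modulo three and let $\mathbf e_i$ be the coordinate vectors. For a small constant $a>0$, define on $\mathbb Z^3$

$$
\Psi(N)=am^{3/2}p_y(N)\varphi(z)\mathbf 1(y\in I),\qquad \Phi_i(N)=\Psi(N-\mathbf e_{i-1})-\Psi(N-\mathbf e_{i+1}).
$$

Cyclic cancellation gives

$$
\sum_i\Phi_i(N)=0,\qquad\sum_i\Phi_i(N-\mathbf e_i)=0.\tag{6}
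$$

Put $\sigma_{ij}=\mathbf 1(j=i-1)-\mathbf 1(j=i+1)$. Shifting the summation index gives, for $y\in I$,

$$
\sum_N\Phi_i(N)=0,\qquad\sum_NN_j\Phi_i(N)=\sigma_{ij}\,am^{3/2}\alpha_y.\tag{7}
$$

For bounded $z$ and $y\in I$,

$$
\frac{p_y(N-\mathbf e_j)}{p_y(N)}=\frac{N_j(1-y)}{(m-N_j+1)y}=1+\frac{z_j}{y(1-y)\sqrt m}+O(m^{-1}).
$$

A Taylor expansion of $\varphi$ now gives

$$
\frac{\Phi_i(N)}{p_y(N)}=am\{g_i(z,y)+O(m^{-1/2})\},\qquad
g_i=\frac{z_{i-1}-z_{i+1}}{y(1-y)}\varphi-\partial_{i-1}\varphi+\partial_{i+1}\varphi.\tag{8}
$$

Both $\Phi_i$ and $g_i$ vanish outside a fixed bounded set of $z$. The functions $g_i$ are bounded and Lipschitz in $(z,y)$.

Start a Markov chain at $N(0)=0$. At level $y$, let coordinate $i$ increase by one at rate

$$
\lambda_i(N,y)=\frac{m-N_i}{1-y}+\frac{\Phi_i(N)}{p_y(N)}.
$$

By (8), these are valid rates when $a$ is small and $m\ge m_0$, with $a$ and $m_0$ depending only on $I$. We fix such values.

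The first term alone describes the counts of i.i.d. uniform variables, so $p_y$ solves its forward equation. By (6), the second term adds neither inflow nor outflow at any state. Uniqueness for the forward equation shows that $N(y)$ has law $p_y$ for every $y<1$.

Take three consecutive segments of $m$ times. Assign the $m$ jump levels of coordinate $i$ to segment $i$ in a uniformly random order, independently across segments and of the chain. We call the resulting $3m$ observations an **$m$-frame**. Given $N(y)$, the observations at most $y$ occupy independent uniform subsets of the segments. Their indicators are therefore i.i.d. Bernoulli$(y)$. In particular, each observation is uniform.

The indicator vector is also a Markov chain in $y$. Run upward, a zero in segment $i$ flips at rate $\lambda_i/(m-N_i)$. Run downward, a one flips at rate $p_y(N-\mathbf e_i)\lambda_i(N-\mathbf e_i,y)/\{N_ip_y(N)\}$. By (8), on $I$ these two rates equal

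$$
\frac{1+ag_i(z,y)+O(m^{-1/2})}{1-y}\qquad\text{and}\qquad\frac{1+ag_i(z,y)+O(m^{-1/2})}{y}.\tag{9}
$$

### C.2 Drift across one frame

**Lemma 8 (Frame drift).** *There is $\theta>0$ with the following property. Let a stream satisfy Assumption 1 and contain, at times $(s,s+3m]$, an $m$-frame independent of $\mathcal F_s=\sigma(X_u:u\le s)$. If $m\eta_s\le\theta$, then for every $t$ in the frame,*

$$
-\mathbb E(Y_t\mid\mathcal F_s)=a\eta_t\sqrt m\,\{\alpha_{q_s}\mathbf 1(t\text{ is in the middle segment})+\Lambda_t\},
$$

*where $\mathbb E|\Lambda_t|\le C(m^{-1/2}+\sqrt{m\eta_t})$. For a reversed frame the main term has the opposite sign. In both cases,*

$$
\mathbb E\Big(\sum_{t=s+1}^{s+3m}|Y_t-H_t(q_s)|\Big)^2\le Cm.\tag{10}
$$

*Proof.* Put $x=q_s$ and $\eta=\eta_{s-d}$. All stepsizes below equal $\eta_t\{1+O(m\eta)\}$, since $m/s\le Cm\eta$.

By Lemma 5 we may discard the event that $|x-\tau|$ exceeds half the distance from $\tau$ to the boundary of $I$. Its probability is at most $Ce^{-c/\eta}$, and $|Y_t|\le2$. For small $\theta$, all levels used below then lie in $I$, and projection is inactive.

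*A comparison path.* Let $\omega_u=\mathbf 1(X_u\le x)$ in the frame, and let $\mathcal G$ be generated by $\mathcal F_s$ and $\omega$. Put $\tilde q_u=q_u$ for $u\le s$, and $\tilde q_u=\tilde q_{u-1}-\eta_u(\omega_u-\tau)$ in the frame. Define the $\mathcal G$-measurable quantity

$$
w=d\eta+\max_{s\le u\le s+3m}|\tilde q_u-x|.
$$

Doob's inequality and Lemma 5 give $\mathbb Ew^2\le C\eta^2(m+m^2\eta)\le C\eta^2m$.

During an excursion of $q$ above $x$, its increments after the first $d$ steps are at most those of $\tilde q$. The reverse inequality holds below $x$. Hence $|q_u-x|\le2w$ for $s-d\le u\le s+3m$. The two paths take different steps at time $u$ only if $|X_u-x|\le2w$.

Given $\mathcal G$, run the indicator chain upward and downward from level $x$. The rates (9) are bounded, so on $I$ it can be realized by thinning independent Poisson processes of rate $C$, one for each observation.

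Let $\nu$ count the points within $2w$ of $x$ in all processes other than that of $t$. Given $\mathcal G$, it has mean at most $Cmw$ and is independent of the process of $t$. Moreover $|q_{t-d}-\tilde q_{t-d}|\le\eta\nu$. For $X_t$ to separate these two thresholds, its process must have a point within $\eta\nu$ of $\tilde q_{t-d}$. Therefore

$$
\mathbb E\{|Y_t-H_t(\tilde q_{t-d})|\mid\mathcal G\}\le C(\eta+\eta mw).\tag{11}
$$

The same domination bounds the sum in (10) by $Cmw$ plus a Poisson variable of conditional mean $Cmw$. Its second moment is at most $C(m^{3/2}\eta+m^3\eta^2)\le Cm$. This proves (10).

*Expansion in the level.* Suppose $t$ is in segment $i$. Put $\delta=\tilde q_{t-d}-x$ and $g=g_i(z,x)$, with $z$ evaluated at level $x$.

Integrate the appropriate rate in (9) from $x$ to $x+\delta$. Over this range, indicator $t$ flips with conditional probability $O(w)$, and $z$ moves by $O(\sqrt m\,w)$ in conditional mean. Thus

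$$
\mathbb E\{\mathbf 1(X_t\le x+\delta)-\omega_t\mid\mathcal G\}=\chi\delta(1+ag)+O(w/\sqrt m+\sqrt m\,w^2),
$$

where $\chi=(1-\omega_t)/(1-x)$ if $\delta>0$, and $\chi=\omega_t/x$ otherwise.

The displacement $\delta$ does not involve $\omega_t$. Flipping $\omega_t$ changes $g$ by $O(m^{-1/2})$, and $\chi$ averages to one over $\omega_t$. Hence

$$
\mathbb E\{H_t(\tilde q_{t-d})\mid\mathcal F_s\}=a\,\mathbb E(\delta g\mid\mathcal F_s)+O\{\mathbb E(w/\sqrt m+\sqrt m\,w^2\mid\mathcal F_s)\}.\tag{12}
$$

*The main term.* We have

$$
\delta=-\sum_{s<u<t}\eta_u(\omega_u-x)+O(\eta+\eta m|x-\tau|).
$$

For $u$ in segment $j$, exchangeability within that segment and (7)–(8) give

$$
\mathbb E\{(\omega_u-x)g\mid\mathcal F_s\}=m^{-1/2}\mathbb E(z_jg\mid\mathcal F_s)=m^{-1/2}\sigma_{ij}\alpha_x+O(m^{-1}).
$$

Since $\sigma_{ii}=0$,

$$
\mathbb E(\delta g\mid\mathcal F_s)=-\eta_t\sqrt m\Big\{\alpha_x\sum_{j<i}\sigma_{ij}+O(m^{-1/2}+m\eta+\sqrt m\,|x-\tau|)\Big\}.
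$$

The sum $\sum_{j<i}\sigma_{ij}$ equals $0,1,0$ for $i=1,2,3$. For a reversed frame it is replaced by $\sum_{j>i}\sigma_{ij}$, which equals $0,-1,0$. Combine this with (11), (12), $\mathbb Ew^2\le C\eta^2m$ and $\mathbb E|x-\tau|\le C\sqrt\eta$. ∎

## D Lower bounds

### D.1 Finite memory

*Proof of Theorem 1(b).* Mark each integer independently with probability $1/m$. Place an independent $m$-frame on $(s,s+3m]$ whenever $s+1$ is the only marked time in that interval. These frames are disjoint. Fill all other times with independent uniform variables.

Conditionally on the marks, the stream satisfies Assumption 1. The conditional law of the indicators at any level does not depend on the marks, so Assumption 1 also holds unconditionally.

Attach to each time its mark, a uniform variable and a potential frame. Then $X_t$ is a fixed function of the innovations within distance $3m-1$ of $t$. After reindexing, the stream and its reversal belong to $\mathcal S_{6m}$.

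A given time lies in a middle segment with probability $(1-1/m)^{3m-1}\ge1/64$. Outside the frames, $|\mathbb E(Y_t\mid\text{marks})|\le C\eta_t$. Inside them, apply Lemma 8 conditionally on the marks. If $m$ and $C_1$ are large enough, its main term dominates the errors, and

$$
-\mathbb EY_t\ge c\eta_t\sqrt m\qquad\text{for all }t>T:=\lceil C_1m^{1/\gamma}\rceil.
$$

Fix $C_1$, so that $\eta_T\asymp1/m$. For large $n$ and $T\le n/4$, equation (4) yields

$$
n(\mathbb E\bar q_n-\tau)\ge\sqrt m\,(cn^{1-\gamma}-CT^{1-\gamma}).
$$

Take $m=\lfloor\min(r/6,\theta'/\eta_n)\rfloor$ with a sufficiently small constant $\theta'$. The second term is then at most half the first, which proves the forward bound. The reversed case of Lemma 8 gives the backward bound in the same way. ∎

### D.2 A single mixing stream

*Proof of Theorem 3.* Let $m_{j+1}=\lceil\exp(m_j^2)\rceil$ and $\pi_j=1/\log m_j$, with $m_1\ge m_0$ so large that $\sum_j\pi_j<1$.

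Partition $\mathbb Z$ by a stationary renewal process. Give piece length $3m_j$ probability proportional to $\pi_j/(3m_j)$, and length one probability proportional to $1-\sum_j\pi_j$. A given time then lies in a piece of length $3m_j$ with probability $\pi_j$. Fill the pieces with independent frames or single uniform variables.

Assumption 1 holds conditionally on the partition, and hence unconditionally. The current piece, with its data and the position within it, is a stationary aperiodic positive Harris chain. The stream is therefore $\beta$-mixing.

Fix the parameters in (2). Let $j\to\infty$, and put

$$
m=m_j,\qquad T=\lceil C_1m^{1/\gamma}\rceil,\qquad n=\lceil T\pi_j^{-2/(1-\gamma)}\rceil,\qquad A_j=\pi_jn\eta_n\sqrt m.
$$

Choose $C_1$ so that Lemma 8 applies to every $m$-frame meeting $(T,n]$. We have $A_j\ge n^{1-\gamma/2}(\log n)^{-C}$, and

$$
\mathbb E|\mathcal E_T|\le C\sqrt m\,T^{1-\gamma}\le C\pi_jA_j=o(A_j).
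$$

With probability tending to one, the partition has two properties.

First, no frame longer than $3m$ meets $[1,n]$. The probability of the contrary is at most $\sum_{i>j}\pi_i(1+n/m_i)\to0$.

Second, at least $cn\pi_j$ times in $[n/4,n/2]$ lie in middle segments of $m$-frames. To see this, consider the first $\lfloor cn\rfloor$ complete pieces after $n/4$. For small $c$ they end before $n/2$, by the law of large numbers. The number of $m$-frames among them is binomial with mean of order $n\pi_j/m\to\infty$.

Condition on such a partition. For each piece, let $V$ be the sum of $-K_{nt}Y_t$ over its times in $(T,n]$. Let $\widehat V$ be the conditional mean of $V$ given the earlier pieces.

For an $m$-frame, (10) and independence of the scores at $q_s$ give $\mathbb EV^2\le Cm$. Every other piece has length at most $3m_{j-1}\le3\sqrt{\log m}$. Martingale orthogonality therefore gives

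$$
\sum(V-\widehat V)=O_{\mathbb P}(\sqrt{n\log n})=o_{\mathbb P}(A_j).
$$

In a shorter piece, the thresholds stay within $C\eta_tm_{j-1}$ of the iterate preceding it, which is independent of the piece. These pieces contribute at most $Cn\eta_nm_{j-1}=o(A_j)$ to $\sum\mathbb E|\widehat V|$.

For the $m$-frames, the main terms in Lemma 8 are nonnegative and sum to at least $cA_j$. Averaging also over the partition, their error terms have total expected absolute value at most

$$
C\pi_j\sqrt m\sum_{t=T+1}^n\eta_t(m^{-1/2}+\sqrt{m\eta_t})=o(A_j).
$$

Indeed, $m\eta_t$ is bounded for $t>T$ and tends to zero uniformly for $t\ge\sqrt{nT}$, while $\sum_{t\le\sqrt{nT}}\eta_t=o(n\eta_n)$.

Equation (4) now shows that $n(\bar q_n-\tau)\ge cA_j$ with probability tending to one. Reversal preserves the law of the partition and changes the sign of the main terms. ∎

## E The covariance bound

*Proof of Proposition 4.* For an interval $A$ of $\ell$ times with order statistics $y_1<\dots<y_\ell$, put $W(A)=\sum_k|k-\ell y_k|$. The $L^1$ distance between two distribution functions equals that between their quantile functions. Hence

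$$
W(A)\le\ell\int_0^1\Big|\sum_{t\in A}H_t(x)\Big|\,dx+\ell,\qquad\mathbb EW(A)\le\ell(s_\ell+1).
$$

Let $A'$ be the next interval of length $\ell$. Write $y_k'$ for its order statistics and $R_k$ for their ranks in $A\cup A'$. Then

$$
U:=\sum_{s\in A,\,t\in A'}\operatorname{sign}(X_t-X_s)=2\sum_k(R_k-2k)+\ell.
$$

Since $|R_k-2k|\le|R_k-2\ell y_k'|+2|k-\ell y_k'|$, we have $|U|\le2W(A\cup A')+4W(A')+\ell$. With $s_{2\ell}\le2s_\ell$, this gives $|\mathbb EU|\le C\ell(s_\ell+1)$.

Put $G_\ell=\sum_{1\le k<\ell}(\ell-k)\,\mathbb E\operatorname{sign}(X_k-X_0)$. Then $G_1=0$ and $G_{2\ell}=2G_\ell+\mathbb EU$, so

$$
2^{-i}|G_{2^i}|\le C\sum_{j<i}(s_{2^j}+1).
$$

Lags of $r$ or more contribute zero. For the power of two $L\in[r,2r)$, we therefore have $\mathcal B=(G_{2L}-G_L)/L$. This proves the inequality. Uncorrelated scores give $s_\ell\le\sqrt\ell/2$, and hence the bound $C\sqrt r$.

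For sharpness, take the stream of Appendix D.1 with $m=\lfloor r/6\rfloor$. It has no ties almost surely. For times $s$ and $t$ in distinct segments $j$ and $i$ of a frame, (7) gives

$$
m^2\,\mathbb P(X_s<X_t)=\int_0^1\sum_Np_y(N)\lambda_i(N,y)N_j\,dy=\frac{m^2}2+\sigma_{ij}\,am^{3/2}\int_I\alpha_y\,dy.
$$

Given the marks, all other pairs are exchangeable. Each frame thus contributes $2am^{3/2}\int_I\alpha_y\,dy$ to the expected sum of signs. A frame starts at a given time with probability at least $1/(64m)$, so $\mathcal B\ge c\sqrt m$. ∎
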